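\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\la}{\lambda}
\newcommand{\lah}{\hat\lambda}
\newcommand{\lac}{\lambda_{\mathrm{crit}}^{\sigma}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Error of the $\ell_2$-LASSO by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_2$-LASSO estimates a sparse vector $x_0\in\R^n$ from $m<n$ noisy
measurements $y=Ax_0+z$. For Gaussian $A$ and $z$, and Gaussian nonzero entries
of $x_0$, Thrampoulidis, Panahi, Guo and Hassibi found the limit of its
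normalized error at every noise level and every value of the regularizer. We give
a short, self-contained proof of their theorem that uses neither Gordon's
inequality nor message passing. We take the optimality conditions as coordinates
for the data and complete one square in the Gaussian density. This bounds the law
of the estimator by a mixture of laws of soft-thresholded Gaussian vectors. The
rest is a moment bound for independent sums and a pair of scalar equations.
\end{abstract}

\section{Introduction}

\subsection{Motivation}
Let $y=Ax_0+z\in\R^m$, where $x_0\in\R^n$ has $k$ nonzero entries and $z$ is
noise of variance $\sigma^2$. The $\ell_2$-LASSO, or square-root LASSO
\cite{BCW}, returns
\begin{equation}\label{eq:lasso}
\hat x\in\arg\min_x\ \|y-Ax\|_2+\frac{\la}{\sqrt m}\|x\|_1 .
\end{equation}
The main theorem of \cite{TPGH} (Theorem 3.1 there) gives the limit of
$\|\hat x-x_0\|_2/(\sigma\sqrt m)$ in a Gaussian model with $k,m,n$ proportional.
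The answer is the error of soft thresholding at the level $\max\{\la,\lac\}$,
for an explicit critical value $\lac$. Our aim is to read both the soft
thresholding and the maximum directly from the optimality conditions of
\eqref{eq:lasso}.

\subsection{Contribution}
We prove that theorem for all $\la>0$ and $\sigma>0$, including the existence and
uniqueness of the two roots that appear in it. It is Theorem~\ref{thm:main}
below. Two misprints in the original statement are noted there.

The new step is Theorem~\ref{thm:comp}, an inequality valid in every dimension
and for every $x_0$. It says that an event which is sufficiently unlikely for
soft thresholding at each \emph{fixed} noise level and threshold is also unlikely
for the LASSO. Its proof consists of a Jacobian, a completed square and a Gamma
integral.

The inequality concerns the minimizer itself. We therefore need no comparison
theorem for Gaussian processes, no exchange of a minimum and a maximum, no
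uniform convergence of random objectives, and no curvature estimate to pass from
optimal values to optimizers. Uniqueness of $\hat x$ is not needed either. The
case of zero residual, which is responsible for $\lac$, comes out of the same
calculation as the other case.

\subsection{Relevant Literature}
Bayati and Montanari \cite{BM} obtained the limiting error of the LASSO with
squared loss through approximate message passing. That proof needs the state
evolution theorem and the convergence of the iterates to the minimizer. Li and
Wei \cite{LW} treat the interpolator of minimum $\ell_1$ norm.

The argument outlined in \cite{TPGH} belongs to a second line of work. It rests
on Gordon's inequality \cite{Gor} and its converse for convex problems
\cite{Sto,OTH,TOH}. Complete and more general treatments are in \cite{TAH}, which
includes the square-root LASSO, and in \cite{MM,CMW}. Recently, Malik and Hassibi
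\cite{MH} connected the two approaches through the optimality conditions, under
the assumption that the primary and auxiliary optimizers coincide.

The closest precedents for our method lie elsewhere. Zhou \cite{Zhou} used the
optimality conditions as a change of variables to find the joint density of the
LASSO and its subgradient for a given design, with a view to simulation. Our
computation is also a first-moment bound of Kac--Rice type. Such bounds were
developed for smooth empirical risks in \cite{MBB,AMS}. In particular, Asgari,
Montanari and Saeed \cite{AMS} derive sharp asymptotics for convex problems from
them, using the limiting spectrum of the Hessian and a rate function on
probability measures. Here the determinant is elementary and no rate function
appears. Summing over supports and signs recalls the face counts of \cite{DT},
and for zero residual our coordinates are essentially those of the
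Blaschke--Petkantschin formula \cite{SW}. We know of no earlier form of
Theorem~\ref{thm:comp}.

The representation \eqref{eq:soft} and the scalar equations below are familiar
from \cite{BM,MM}. The monotonicity of the soft-thresholding risk is classical
\cite{DJ}. Our uniqueness argument is a short variant of the idea, used in
\cite{CMW,BK}, of viewing the scalar equations as a convex problem in $L^2$.

\section{Analysis}

\subsection{Problem Setup}\label{sec:setup}
Fix $\la,\sigma>0$. As in \cite{TPGH}, we take $A$, $z$ and $x_0$ independent,
with
\begin{itemize}
\item $A_{ij}$ i.i.d.\ $\Nn(0,1/m)$ and $z_i$ i.i.d.\ $\Nn(0,\sigma^2)$;
\item $(x_0)_i$ i.i.d.\ $\Nn(0,1)$ on a fixed set of $k$ indices, and zero
elsewhere;
\item $m/n\to\delta\in(0,1)$ and $k/m\to\gamma\in(0,1)$ as $n\to\infty$.
\end{itemize}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_0$ for the
number of nonzero entries, and $Q$ for the standard normal tail function. Soft
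thresholding is $\eta_\theta(c)=\operatorname{sign}(c)(|c|-\theta)_+$, applied
entrywise to vectors.

\subsection{Preliminaries}
Put $G=\sqrt m\,A$, $b=\sqrt m\,y$ and $\nu=\sigma\sqrt m$, so that
\eqref{eq:lasso} minimizes $\|b-Gx\|+\la\|x\|_1$. A point $x$ is a minimizer
exactly when some $v$ with $\|v\|\le1$ satisfies $v^\top(b-Gx)=\|b-Gx\|$ and
$G^\top v\in\la\,\partial\|x\|_1$. If $v=0$, then $b=Gx$ and $x=0$, so $b=0$. We
discard this null event. With $u=v/\|v\|$, $\theta=\la/\|v\|$ and $r=\|b-Gx\|$,
the conditions become
\begin{equation}\label{eq:kkt}
b=Gx+ru,\qquad \|u\|=1,\qquad a:=G^\top u\in\theta\,\partial\|x\|_1,
\end{equation}
in one of two cases:
\[
\text{(I)}\quad \theta=\la,\ r\ge0;\qquad\qquad
\text{(II)}\quad \theta>\la,\ r=0 .
\]
Let $\chi$ be the norm of a standard Gaussian vector in $\R^{m-1}$, independent
of everything else. Given a solution of \eqref{eq:kkt} in either case, define
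\[
w=x-x_0,\qquad N=\sqrt{\nu^2+\|w\|^2},\qquad t=\chi/N,\qquad h=a+tw,
\]
and call $(t,\theta,h)$ an \emph{optimal triple}. Since $tx_0+h=tx+a$ and
$a\in\theta\,\partial\|x\|_1$,
\begin{equation}\label{eq:soft}
tx=\eta_\theta(tx_0+h).
\end{equation}

We use two standard facts. The first is the change of variables formula for a map
that need not be injective \cite[Sec.~3.3]{EG}. If $\Psi$ is a $C^1$ map from a
$d$-dimensional Riemannian manifold to $\R^d$, $B$ is a Borel set and $p\ge0$ is
a Borel function, then $\Psi(B)$ is Lebesgue measurable and
\begin{equation}\label{eq:area}
\int_{\Psi(B)}p\ \le\ \int_B (p\circ\Psi)\,|\det d\Psi| .
\end{equation}
Second, let $V$ be an $(m-1)\times j$ matrix, $j\le m-1$, with i.i.d.\ rows
$\Nn(0,\Sigma)$ and $\Sigma\preceq I$. Then
\begin{equation}\label{eq:det}
\E\det(V^\top V)=\frac{(m-1)!}{(m-1-j)!}\,\det\Sigma\ \le\ \frac{(m-1)!}{(m-1-j)!}.
\end{equation}
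Indeed, for $\Sigma=I$, Gram--Schmidt writes the determinant as a product of
independent chi-squares with $m-1,\dots,m-j$ degrees of freedom. For general
$\Sigma$, multiply on the right by $\Sigma^{1/2}$.

\subsection{Introducing a Simpler Model}
The next theorem lets us replace $h$ in \eqref{eq:soft} by a standard Gaussian
vector, and $t,\theta$ by constants.

\begin{thm}[Comparison]\label{thm:comp}
Let $m\ge2$, and let $x_0\in\R^n$ be any fixed vector.
\begin{enumerate}
\item[(a)] Almost surely, every solution of \eqref{eq:kkt} has $\|x\|_0<m$ in
case (I) and $\|x\|_0=m$ in case (II).
\item[(b)] Let $g\sim\Nn(0,I_n)$. Let $\mu$ be the measure on $[\la,\infty)$ with
a unit mass at $\la$ and density $m\theta$ on $(\la,\infty)$. For every Borel set
$E$,
\[
\Pro(\text{some optimal triple lies in }E)\ \le\
\frac{\sqrt m}{\sigma}\int\!\!\int_0^\infty
\Pro\big((t,\theta,g)\in E\big)\,\frac{dt}{t^2}\,\mu(d\theta).
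\]
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Coordinates.} Fix the case, the support $T$ of $x$, and the signs
$\xi\in\{\pm1\}^T$ of $x_T$. Put $s=|T|$. Thus $x_{T^c}=0$ and $a_T=\theta\xi$.
Let the columns of $O=O(u)\in\R^{m\times(m-1)}$ be an orthonormal basis of
$u^\perp$. We can choose $O$ smoothly on a neighborhood of each of two
hemispheres, and we integrate over the hemispheres separately. By \eqref{eq:kkt},
with $W=O^\top G$,
\begin{equation}\label{eq:map}
G=ua^\top+OW,\qquad b=Gx+ru,\qquad \chi=tN .
\end{equation}
Read \eqref{eq:map} as a smooth map
\[
\Psi:\ (u,\ W,\ x_T,\ a_{T^c},\ t,\ r\text{ or }\theta)\ \longmapsto\ (G,b,\chi),
\]
whose last variable is $r$ in case (I) and $\theta$ in case (II). Both sides have
dimension $mn+m+1$.

\emph{The Jacobian.} Write $du=O\omega$, so that $\omega\in\R^{m-1}$ is an
orthonormal coordinate on the tangent space of the sphere. Differentiating
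$O^\top u=0$ gives $(dO)^\top u=-\omega$. Hence
\begin{align*}
O^\top dG&=dW+(\text{terms in }\omega), & u^\top\big(db-(dG)x\big)&=\theta\xi^\top dx_T+dr,\\
(dG)^\top u&=da-W^\top\omega, & O^\top\big(db-(dG)x\big)&=W_T\,dx_T+r\omega,
\end{align*}
and $d\chi=N\,dt+(\text{terms in }dx_T)$. Here $W_T$ consists of the columns of
$W$ in $T$. The four left sides are obtained from $(dG,db)$ by a shear and an
orthogonal map, which preserve volume. Each of $dW$, $da_{T^c}$ and $dt$ occurs
in only one block of rows, with coefficient $I$, $I$ and $N$ respectively.
Expanding along them gives $|\det d\Psi|=NJ$, where $J$ is the absolute
determinant of
\[
(dx_T,\ \omega,\ dr\text{ or }d\theta)\ \longmapsto\
\big(\xi\,d\theta-W_T^\top\omega,\ \ \theta\xi^\top dx_T+dr,\ \ W_T\,dx_T+r\omega\big).
\]
In case (I), $d\theta=0$ and $dr$ occurs only in the middle entry. So for $r>0$,
\[
J=\left|\det\begin{pmatrix}0&-W_T^\top\\ W_T&rI_{m-1}\end{pmatrix}\right|
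=r^{m-1-s}\det(W_T^\top W_T),
\]
which vanishes if $s\ge m$. In case (II), $r=dr=0$. Let $L$ be the $s\times m$
matrix $[\xi,\ W_T^\top]$. The map is the direct sum of
$L\operatorname{diag}(1,-I)$, acting on $(d\theta,\omega)$, and
$\operatorname{diag}(\theta,I)L^\top$, acting on $dx_T$. Its rank is at most
$2\min\{s,m\}$, so $J=0$ unless $s=m$. If $s=m$, let the columns of $O'$ be an
orthonormal basis of $\xi^\perp$. As $\|\xi\|^2=m$,
\[
J=\theta(\det L)^2=m\theta\,\det(W_TO')^2 .
\]
When $J=0$ almost everywhere, the image of $\Psi$ is null by \eqref{eq:area}.
Since $(G,b,\chi)$ has a density, this proves (a). From now on $s$ is as in (a).

\emph{The density.} With $c_d=2^{1-d/2}/\Gamma(d/2)$, the density of $(G,b,\chi)$
is
\[
p=\frac{c_{m-1}\,\chi^{m-2}}{(2\pi)^{m(n+1)/2}\,\nu^{m}}\,
\exp\Big(-\tfrac12\big[\|G\|^2+\nu^{-2}\|b-Gx_0\|^2+\chi^2\big]\Big).
\]
In our coordinates, $\|G\|^2=\|a\|^2+\|W\|^2$, $\ b-Gx_0=(a^\top w+r)u+OWw$ and
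$\chi^2=t^2\nu^2+t^2\|w\|^2$. Completing a square, the bracket equals
\begin{equation}\label{eq:square}
\|W\|^2+\nu^{-2}\|Ww\|^2+\|h\|^2+2tr+\Big(\frac{a^\top w+r}{\nu}-t\nu\Big)^2 .
\end{equation}
We drop the last term. The first two terms belong to the probability density
\[
p_W(W)=(2\pi)^{-(m-1)n/2}\,(N/\nu)^{m-1}
\exp\Big(-\tfrac12\big[\|W\|^2+\nu^{-2}\|Ww\|^2\big]\Big),
\]
under which the rows of $W$ are i.i.d.\ Gaussian with covariance
$(I+ww^\top/\nu^2)^{-1}\preceq I$. Let $p_g$ be the density of $g$. All powers of
$N$ cancel, and we obtain
\begin{equation}\label{eq:bound}
(p\circ\Psi)\,|\det d\Psi|\ \le\
\frac{c_{m-1}}{(2\pi)^{m/2}\,\nu}\;t^{m-2}\,p_g(h)\cdot e^{-tr}J\,p_W(W).
\end{equation}

\emph{Integration.} Apply \eqref{eq:area} to the set $B$ of parameters that
belong to the chosen case and satisfy $t>0$, $\operatorname{sign}x_T=\xi$,
$\|a_{T^c}\|_\infty\le\theta$ and $(t,\theta,h)\in E$. Apart from $r\ge0$, these
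conditions do not involve $u$, $W$ or $r$, so we integrate those variables first.
By \eqref{eq:det}, the integral of $e^{-tr}Jp_W$ over $W$, and over $r$ in case
(I), is at most
\begin{align*}
\text{(I)}\quad&\frac{(m-1)!}{(m-1-s)!}\int_0^\infty r^{m-1-s}e^{-tr}\,dr=(m-1)!\;t^{s-m},\\
\text{(II)}\quad& m\theta\,(m-1)!=m\theta\,(m-1)!\;t^{s-m}.
\end{align*}
The sphere has area $(2\pi)^{m/2}c_m$. The duplication formula for $\Gamma$ gives
\[
\frac{c_mc_{m-1}(m-1)!}{\nu}=\sqrt{\frac2\pi}\;\frac{m-1}{\nu}\le\frac{\sqrt m}{\sigma}.
\]
So what remains of \eqref{eq:bound} is at most
\[
\frac{\sqrt m}{\sigma}\;p_g(h)\;t^{s}\,dx_T\,da_{T^c}\;\frac{dt}{t^2}\;\mu(d\theta),
\]
where case (I) supplies the atom of $\mu$ and case (II) its density. For fixed
$(t,\theta)$, the affine map $(x_T,a_{T^c})\mapsto h=a+t(x-x_0)$ has Jacobian
$t^s$. Moreover, $h$ determines $x$ by \eqref{eq:soft}, so different pairs
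$(T,\xi)$ give disjoint sets of $h$. Summed over $(T,\xi)$, the integrals of
$p_g(h)\,dh$ are therefore at most $\Pro((t,\theta,g)\in E)$. This proves (b).
\end{proof}

\subsection{Analyzing the Simpler Model}
We follow two statistics of a triple:
\[
F_n(t,\theta,h)=\sigma^2t^2+\frac1m\|\eta_\theta(tx_0+h)-tx_0\|^2,\qquad
K_n(t,\theta,h)=\frac1m\|\eta_\theta(tx_0+h)\|_0 .
\]
By \eqref{eq:soft} and Theorem~\ref{thm:comp}(a), almost surely every optimal
triple satisfies
\begin{equation}\label{eq:finite}
F_n=\chi^2/m,\qquad K_n\le1,\qquad(\theta-\la)(1-K_n)=0 .
\end{equation}

\subsubsection{Scalarization}
Let $X$ be $\Nn(0,1)$ with probability $\delta\gamma$ and zero otherwise. Let
$H\sim\Nn(0,1)$ be independent of $X$, and write $\ip{U}{V}=\delta^{-1}\E[UV]$.
For $t\ge0$ and $\theta>0$, put $U=\eta_\theta(tX+H)-tX$ and
\[
F(t,\theta)=\sigma^2t^2+\ip UU,\qquad
K(t,\theta)=\delta^{-1}\Pro(|tX+H|>\theta)=\ip HU .
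\]
The last equality is Gaussian integration by parts. Both functions are
continuous, and $K\to0$ as $\theta\to\infty$, uniformly for bounded $t$. The
limiting form of \eqref{eq:finite} is
\begin{equation}\label{eq:system}
F=1,\qquad K\le1,\qquad(\theta-\la)(1-K)=0,\qquad t\ge0,\quad\theta\ge\la .
\end{equation}

\begin{lem}\label{lem:scalar}
The equations $F=K=1$ have exactly one solution $(t,\theta)$. Call its second
coordinate $\theta_c$. The system \eqref{eq:system} has exactly one solution
$(t_*,\theta_*)$. Here $\theta_*=\max\{\la,\theta_c\}$, and $t_*\in(0,1/\sigma]$
is the only root of $F(\cdot,\theta_*)=1$.
\end{lem}

\begin{proof}
We have $\frac{d}{dc}\E(\eta_\theta(c+H)-c)^2=2c\,\Pro(|c+H|\le\theta)$.
Conditioning on $X$, we see that $F$ is strictly increasing in $t$. Also
$F\ge\sigma^2t^2$. The function $F(0,\theta)=\delta^{-1}\E(|H|-\theta)_+^2$
decreases strictly from $1/\delta>1$ to $0$, so it equals $1$ at a single point
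$\theta_0>0$. Thus $\{F=1\}$ is the graph of a function $t(\theta)\in[0,1/\sigma]$
on $[\theta_0,\infty)$, which vanishes only at $\theta_0$. This function is
continuous, because it is bounded and its graph is closed.

Along the graph, $K$ starts at
$\delta^{-1}\E[|H|(|H|-\theta_0)_+]>F(0,\theta_0)=1$ and tends to $0$. All the
claims follow if $1-K$ changes sign at a single zero $\theta_c$. So it suffices
to show that
\[
R(\theta)=\frac{1-K(t(\theta),\theta)}{t(\theta)}
\]
is strictly increasing on $(\theta_0,\infty)$.

Take $\theta_0<\theta_1<\theta_2$, with corresponding $t_i,U_i,R_i$. Since $F=1$
at both points,
\[
\Delta:=1-\sigma^2t_1t_2-\ip{U_1}{U_2}
=\tfrac12\sigma^2(t_1-t_2)^2+\tfrac12\ip{U_1-U_2}{U_1-U_2}.
\]
This is positive, because $t_1=t_2$ forces $U_1\ne U_2$. Put
$Z=U_1/t_1-U_2/t_2$. The variable $(H-U_i)/\theta_i$ is a subgradient of
$|\cdot|$ at $X+U_i/t_i$, and subgradients are monotone. Expanding with
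$\ip H{U_i}=1-t_iR_i$ and $\ip{U_i}{U_i}=1-\sigma^2t_i^2$, we get
\[
0\le\frac{\ip{H-U_1}{Z}}{\theta_1}-\frac{\ip{H-U_2}{Z}}{\theta_2}
=\frac{R_2-R_1-\Delta/t_2}{\theta_1}-\frac{R_2-R_1+\Delta/t_1}{\theta_2}.
\]
Hence $(R_2-R_1)(1/\theta_1-1/\theta_2)>0$, that is, $R_2>R_1$.
\end{proof}

\subsubsection{Concentration}
Let $g\sim\Nn(0,I_n)$ be independent of $x_0$, and fix $t\le2/\sigma$ and
$\theta>0$. At $(t,\theta,g)$, each of $m(F_n-\E F_n)$ and $m(K_n-\E K_n)$ is a
sum of $n$ independent centered variables. Their moments are bounded uniformly in
$(t,\theta)$, because $|\eta_\theta(c+g_i)-c|\le|c|+|g_i|$. In the tenth power of
such a sum, only products with at most five distinct indices have nonzero mean,
so the tenth moment is $O(n^5)$. Also $\E F_n\to F$ and $\E K_n\to K$ uniformly,
since these means depend on $n$ only through the weights $k/m$ and $(n-k)/m$.
Markov's inequality gives, for each $\eps>0$,
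\begin{equation}\label{eq:conc}
\sup_{0\le t\le2/\sigma,\ \theta>0}
\Pro\Big(|F_n(t,\theta,g)-F(t,\theta)|+|K_n(t,\theta,g)-K(t,\theta)|>\eps/2\Big)=O(n^{-5}).
\end{equation}

\subsection{Back from the Simpler Model to the LASSO}

\begin{thm}[LASSO error]\label{thm:err}
In probability, and uniformly over the minimizers $\hat x$ of \eqref{eq:lasso},
\[
\|\hat x-x_0\|^2/m\ \longrightarrow\ t_*^{-2}-\sigma^2 .
\]
\end{thm}

\begin{proof}
With probability tending to one, every optimal triple lies in the box
\begin{equation}\label{eq:box}
1/n\le t\le2/\sigma,\qquad\la\le\theta\le n .
\end{equation}
To see this, compare the objective at $x$ and at $0$. This gives
$\la\|x\|\le\|b\|$, and $\E\|b\|^2=mk+m^2\sigma^2$. So
$\sigma\sqrt m\le N=O_\Pro(n)$. Since $\chi^2/m\to1$, the bounds on $t=\chi/N$
follow. If $\theta>\la$, then $x\ne0$, so $\theta\le\|a\|\le\|G\|$, and
$\|G\|^2/n^2\to\delta<1$.

Fix $\eps\in(0,1)$. Let $E$ be the set of triples that satisfy \eqref{eq:box} and
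$|F_n-F|+|K_n-K|>\eps/2$. Apply Theorem~\ref{thm:comp}(b) given $x_0$, and average
over $x_0$. The box has mass $O(n^4)$ under $t^{-2}dt\,\mu(d\theta)$. By
\eqref{eq:conc}, the probability that some optimal triple lies in $E$ is
$O(n^{1/2}\cdot n^4\cdot n^{-5})$, which tends to zero.

Combine this with \eqref{eq:finite}. With probability tending to one, every
optimal triple has $(t,\theta)$ in
\[
\Rc_\eps=\big\{(t,\theta)\in[0,2/\sigma]\times[\la,\infty):\
|F-1|\le\eps,\ \ K\le1+\eps,\ \ (\theta=\la\text{ or }K\ge1-\eps)\big\}.
\]
These sets are compact, since $K\to0$ as $\theta\to\infty$. As $\eps\downarrow0$
they decrease to the solution set of \eqref{eq:system}, which is the single point
$(t_*,\theta_*)$. So every neighborhood of that point contains some $\Rc_\eps$.
Hence $t\to t_*>0$ in probability, and
$\|w\|^2/m=\chi^2/(mt^2)-\sigma^2\to t_*^{-2}-\sigma^2$.
\end{proof}

\subsection{Making the Result Explicit}\label{sec:explicit}
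It remains to translate $F$ and $K$ into the functions of \cite{TPGH}. We divide
the functions $D,C,f$ of that paper by $m$, and replace $k/m$ and $(n-k)/m$ by
their limits $\gamma$ and $\bar\gamma=1/\delta-\gamma$:
\begin{gather*}
D(\theta)=\gamma(1+\theta^2)+\bar\gamma\,\E\eta_\theta(H)^2,\qquad
C(\theta)=-\tfrac\theta2D'(\theta),\qquad
\psi(\theta)=\frac{\theta}{Q^{-1}\big(\frac12+\frac{1-D(\theta)-C(\theta)}{2\gamma}\big)},\\
f(\theta,\phi)=1-D(\theta)+\sigma^2(1-\phi^2)
+\gamma(\phi^2-\theta^2-2)\big(2Q(\theta/\phi)-1\big)
+\gamma\sqrt{2/\pi}\,\theta\phi\,e^{-\theta^2/(2\phi^2)} .
\end{gather*}
Here $\theta,\phi>0$. For $Y\sim\Nn(0,\phi^2)$, put
\begin{align*}
P&=\Pro(|Y|\le\theta)=1-2Q(\theta/\phi),\\
M&=\E\min\{Y^2,\theta^2\}
=\theta^2+(\phi^2-\theta^2)P-\sqrt{2/\pi}\,\theta\phi\,e^{-\theta^2/(2\phi^2)} .
\end{align*}
Differentiating $D$ gives
$D+C=\gamma+\bar\gamma\,\E[H\eta_\theta(H)]=\gamma+2\bar\gamma Q(\theta)$. The
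definitions now read
\begin{gather}
f(\theta,\phi)=1-\sigma^2(\phi^2-1)-\gamma(1-2P+M)-\bar\gamma\,\E\eta_\theta(H)^2,\label{eq:f}\\
\phi=\psi(\theta)\iff\gamma(1-P)+2\bar\gamma Q(\theta)=1.\label{eq:psi}
\end{gather}
Take $\phi=\sqrt{1+t^2}$. Given $X\ne0$, we have $Y=tX+H\sim\Nn(0,\phi^2)$ and
$U=H-(Y-\eta_\theta(Y))$. Integration by parts in $H$ gives
$\E[U^2\mid X\ne0]=1-2P+M$. Therefore
\begin{equation}\label{eq:dict}
f\big(\theta,\sqrt{1+t^2}\big)=1-F(t,\theta),\qquad\qquad
\psi(\theta)=\sqrt{1+t^2}\iff K(t,\theta)=1 .
\end{equation}

\section{Results}

\subsection{Arbitrary SNR Values}

\begin{thm}[{\cite[Theorem 3.1]{TPGH}}]\label{thm:main}
Assume the setting of Section~\ref{sec:setup}. The equation
$f(\theta,\psi(\theta))=0$ has a unique solution $\lac$ in its domain
$\{\theta>0:0<\psi(\theta)<\infty\}$. Put
\[
\lah=\max\{\la,\lac\},\qquad q_*(\alpha)=\sqrt{1+\frac1{\sigma^2(1+\alpha^2)}} .
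\]
Then $f(\lah,q_*(\alpha))=0$ has a unique solution $\alpha_*\ge0$, and for any
minimizer $\hat x$ of \eqref{eq:lasso},
\[
\frac{\|\hat x-x_0\|}{\sigma\sqrt m}\ \longrightarrow\ \alpha_*\qquad\text{in probability.}
\]
\end{thm}

\begin{proof}
There is no root with $\phi=\psi(\theta)\le1$. Indeed, \eqref{eq:f} and
\eqref{eq:psi} then give
\[
f=\sigma^2(1-\phi^2)+\gamma(P-M)+\bar\gamma\big(2Q(\theta)-\E\eta_\theta(H)^2\big)>0,
\]
because $M\le\E[Y(Y-\eta_\theta(Y))]=\phi^2P$ and
$\E\eta_\theta(H)^2<\E[H\eta_\theta(H)]=2Q(\theta)$. So by \eqref{eq:dict}, the
roots of $f(\theta,\psi(\theta))=0$ correspond to the solutions of $F=K=1$.
Lemma~\ref{lem:scalar} gives $\lac=\theta_c$ and $\lah=\theta_*$.

The substitution $t=1/(\sigma\sqrt{1+\alpha^2})$ maps $[0,\infty)$ bijectively
onto $(0,1/\sigma]$, and $q_*(\alpha)=\sqrt{1+t^2}$. By \eqref{eq:dict}, it turns
$f(\lah,q_*(\alpha))=0$ into $F(t,\theta_*)=1$, whose only root is $t_*$. Thus
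$\sigma^2\alpha_*^2=t_*^{-2}-\sigma^2$, and Theorem~\ref{thm:err} finishes the
proof.
\end{proof}

We have corrected two misprints in \cite{TPGH}. That paper has
$q_*(\alpha)^2=1+m/(\sigma^2(m+\alpha^2))$. This is our formula with $\alpha$
standing for $\|\hat x-x_0\|/\sigma$, whereas its conclusion normalizes by
$\sigma\sqrt m$. It also writes the critical equation as
$f(\theta,\theta/\psi(\theta))=0$, although the quotient is already part of the
definition of $\psi$.

\subsection{The Min-Max Form}
The proof of the main theorem is complete. As a check on the two corrections, we
show that the limit agrees with the min-max formula of \cite[Theorem 2.2]{TPGH},
which thereby also follows. Divide the objective there by $m$, and write its
variables $(\alpha,p)$ as $(\sqrt m\,e,\sqrt m\,te)$. The formula says that
$\|\hat x-x_0\|/\sqrt m$ tends to the minimizer over $e\ge0$ of
$\sup_{0\le\beta\le1,\,t>0}\Dc$, where
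\[
\Dc(e,\beta,t)=\beta\Big(\sqrt{e^2+\sigma^2}-\frac{te^2}2\Big)
+\frac1\delta\,\E\min_{c\in\R}\Big\{\beta\Big(\frac{tc^2}{2}-Hc\Big)+\la|X+c|\Big\}.
\]
Take $U$ and $R\ge0$ at $(t_*,\lah)$. Put $c_*=U/t_*$,
$\Lambda=\la\delta^{-1}\E|X+c_*|$ and
$e_*=\sigma\alpha_*=\ip{c_*}{c_*}^{1/2}>0$. The choice $c=c_*$ gives
$\Dc(e_*,\beta,t)\le\Lambda+\beta R\le\Lambda+R$ for all $\beta,t$.

For $e\ne e_*$, choose $t=t_*e_*/e$ (let $t\to\infty$ if $e=0$) and
$\beta=\la/\lah$. Then $\beta R=R$ by \eqref{eq:system}. Insert the subgradient
inequality $\la|X+c|\ge\la|X+c_*|+\beta(H-U)(c-c_*)$ and minimize the resulting
quadratic in $c$. This gives
\[
\Dc(e,\beta,t)\ \ge\ \Lambda+R+
\beta\Big(\sqrt{e^2+\sigma^2}-\frac{ee_*+\sigma^2}{\sqrt{e_*^2+\sigma^2}}\Big)\ >\ \Lambda+R
\]
by Cauchy--Schwarz. So $\sigma\alpha_*$ is the unique minimizer.

\section{Conclusion}
The optimality conditions make the $\ell_2$-LASSO a soft-thresholded vector, and
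the identity \eqref{eq:square} shows that its effective noise may be treated as
Gaussian. The maximum in $\lah$ reflects the two cases of those conditions:
either the threshold equals $\la$, or the residual vanishes and the support has
exactly $m$ elements. Throughout, $\sigma>0$ is fixed. We have not treated the
separate low-noise statement \cite[Theorem 3.2]{TPGH}, in which $\sigma\to0$
before $n\to\infty$.

\end{document}
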